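\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\rR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eng}{\mathrm{eng}}
\newcommand{\MLE}{\mathrm{MLE}}
\newcommand{\RML}{\mathrm{RML}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ACov}{ACov}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{One Step Is Almost Enough:\\ Efficiency of Engression and Reverse Markov Learning\\ in Gaussian Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generative models fitted with the energy score avoid the likelihood, at some cost in statistical efficiency. \citet{smz} showed that in a $d$-dimensional Gaussian structural equation model, reverse Markov learning (RML) with $d$ steps loses only a factor $\pi/3$ against maximum likelihood, and gave evidence that one-step engression loses more. We ask which parameters need the additional steps. For Gaussian data there is only one, the overall scale. Let $R=(\tr\Sigma)^2/\tr(\Sigma^2)$ be the effective rank. In every dimension and for every covariance matrix $\Sigma$, one-step engression estimates each scale-invariant parameter with at most $1+C/R$ times the optimal asymptotic variance, where $C$ is an absolute constant. For means and principal subspaces, the sharp universal factors are $2/\sqrt3$ and $8/(3\sqrt3)$. Over all parameters the worst factor is $1+\Theta(1/R+d/R^2)$, and rescaling the fitted generator by one scalar removes the second term. For RML with $T$ steps of coordinate dropping, the best worst-case factor has order $d/T$. In structural equation models, one step is more efficient than $d$ steps once $R$ exceeds an absolute constant, provided the noise variances are fitted. Fixing them at their true values can make the loss unbounded.
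\end{abstract}

\section{Introduction}

A fitted generative model is often used to report parameters, such as regression coefficients, correlations or principal components. It then matters how much of the information in the data the training criterion retains. Let $X$ be a random vector in $\rR^d$. Engression \citep{sm} fits a generator $g$, which maps standard Gaussian noise to the data space, by minimizing the sample average of the energy loss
\begin{equation}\label{eq:loss}
\ell(g;x)=\E|x-g(\varepsilon)|-\tfrac12\,\E|g(\varepsilon)-g(\varepsilon')|.
\end{equation}
Here $|\cdot|$ is the Euclidean norm and $\varepsilon,\varepsilon'$ are independent. Reverse Markov learning \citep[RML;][]{smz} connects $X$ to noise by a forward process and fits one engression model to each reverse transition.

One argument for using several steps is efficiency. In a Gaussian linear structural equation model, \citet[Theorem 7]{smz} found that dropping one coordinate per step gives $\pi/3$ times the asymptotic variance of the maximum likelihood estimator (MLE). For one-step engression they obtained a larger value numerically at one parameter in dimension two, and they reported a wide gap in simulations in higher dimensions.

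Our aim is to determine which parameters benefit from the additional steps, and by how much. We answer this for all Gaussian distributions, up to constants that depend neither on the dimension nor on the covariance matrix. There are three main findings.
\begin{itemize}
\itemsep 2pt
\item Shape needs one step. Every parameter that is unchanged by rescaling the covariance matrix is estimated by engression within a universal factor of the Cram\'er--Rao bound. The factor tends to one as the effective rank grows, so it eventually falls below $\pi/3$.
\item Scale can need many steps. For the entropy, engression can lose a factor of order $d$. Dropping coordinates in $T$ steps reduces the worst loss to order $d/T$ and no further. A scalar correction after one step reduces it to a constant.
\item True constraints can hurt. The one-step estimator studied by \citet{smz} fixes the noise variances. This alone makes its efficiency arbitrarily poor, already for $d=2$.
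\end{itemize}

Section~\ref{sec:prelim} defines the quantities of interest and discusses earlier work. Section~\ref{sec:one} treats one-step engression, Section~\ref{sec:rml} treats RML, and Section~\ref{sec:sem} returns to structural equations. We close with open questions in Section~\ref{sec:end}. All proofs are in the Appendix.

\section{Preliminaries and Motivations}\label{sec:prelim}

\subsection{Gaussian Engression and Relative Efficiency}

Let $X^1,\dots,X^n$ be i.i.d.\ from $\cN(\mu,\Sigma)$ with $\Sigma$ positive definite. The engression estimator $(\hat\mu,\hat\Sigma)$ minimizes $\sum_i\ell(g;X^i)$ over the generators $g(\varepsilon)=m+\Omega^{1/2}\varepsilon$, with $m\in\rR^d$ and $\Omega\succeq0$. As in the efficiency analysis of \citet{smz}, the expectations in \eqref{eq:loss} are exact, minimizers are global, and $n\to\infty$ with the distribution fixed.

A parameter is a continuously differentiable real function $\phi(\mu,\Sigma)$ whose gradient does not vanish at the truth. Write $V_\eng(\phi)$ for the variance of the normal limit of $\sqrt n\{\phi(\hat\mu,\hat\Sigma)-\phi(\mu,\Sigma)\}$, and similarly for other estimators. With $a=\Sigma^{1/2}\nabla_\mu\phi$ and the symmetric matrix $H=\Sigma^{1/2}(\nabla_\Sigma\phi)\Sigma^{1/2}$, the Cram\'er--Rao bound is
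\[
V_\MLE(\phi)=|a|^2+2\tr(H^2).
\]

\begin{definition}
The scale derivative of $\phi$ is $\dot\phi=\frac{d}{d\tau}\phi(\mu,\tau\Sigma)|_{\tau=1}=\tr H$. We call $\phi$ scale-invariant if $\dot\phi=0$. The effective rank and the worst variance ratio are
\[
R=R(\Sigma)=\frac{(\tr\Sigma)^2}{\tr(\Sigma^2)}\in[1,d],
\qquad
\kappa_\eng(\Sigma)=\sup_\phi\frac{V_\eng(\phi)}{V_\MLE(\phi)}\ge1.
\]
\end{definition}

Means, regression coefficients, correlations, partial correlations, principal subspaces and eigenvalue ratios are all scale-invariant. The entropy, an affine function of $\log\det\Sigma$, is not. Throughout, $C$ and the constants in $\lesssim$, $\asymp$, $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

\subsection{From Spherical to General Covariance Matrices}

The closest earlier calculations concern spherical models. \citet{briol} analyzed minimum distance estimators with Gaussian kernels in isotropic location and scale families. The estimator $\hat\mu$ has the same influence function as the spatial Hodges--Lehmann estimator \citep{chaudhuri}, and the corresponding efficiencies at spherical laws are classical \citep{mot}. Recent work on neural engression and RML bounds the error in energy distance or excess risk \citep{huang,chen}, which does not determine efficiency relative to the MLE. For score matching, the efficiency question was studied by \citet{koehler}.

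There are good reasons to expect trouble away from the spherical case. The energy score is not affine invariant, and it barely notices directions of small variance. It is also known to respond weakly to errors in correlations \citep{sh,langmore}. For the spatial sign covariance matrix, another estimator built on Euclidean distances, \citet{mt} showed that the efficiency for a principal subspace can tend to zero as the eigenvalues separate. We show that engression does not share this defect.

\section{Statistical Efficiency of One-Step Engression}\label{sec:one}

\subsection{General Bounds}

Our main result holds without any condition on the spectrum.

\begin{theorem}\label{thm:upper}
For every $d$, every $(\mu,\Sigma)$ and every parameter $\phi$,
\[
V_\eng(\phi)\le\Big(1+\frac CR\Big)V_\MLE(\phi)+\frac{C\,\dot\phi^{\,2}}{R^2}.
\]
In particular, $V_\eng(\phi)\le(1+C/R)\,V_\MLE(\phi)$ for every scale-invariant $\phi$.
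\end{theorem}

This is compatible with the weak response of the score to correlations. Efficiency compares the curvature of the loss with the noise in its gradient, and in the flat directions both are small. The next result shows that both correction terms are needed.

\begin{theorem}\label{thm:sharp}
For every $d$ and every $(\mu,\Sigma)$,
\[
\kappa_\eng(\Sigma)-1\asymp\frac1R+\frac d{R^2},
\qquad
\frac{V_\eng(\log\det)}{V_\MLE(\log\det)}\asymp1+\frac d{R^2}.
\]
Moreover, $V_\eng(\phi)/V_\MLE(\phi)-1\asymp1/R$ whenever $\phi$ depends only on $\mu$.
\end{theorem}

Hence, along a sequence of models, engression becomes fully efficient for all parameters if and only if $R/\sqrt d\to\infty$. For example, suppose the eigenvalues are $k^{-\gamma}$, $k=1,\dots,d$. Then $\kappa_\eng\to1$ exactly when $\gamma<3/4$, while for fixed $\gamma>1$ the loss grows linearly in $d$.

\subsection{Optimal Constants for Means and Principal Subspaces}

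We have not optimized $C$. For two classes of parameters, however, we can find the exact worst case, in the spirit of \citet{hl}. Here the supremum is over dimensions and covariance matrices.

\begin{theorem}\label{thm:const}
For every $d$ and every $(\mu,\Sigma)$, the following hold.
\begin{itemize}
\itemsep 0pt
\item[(a)] If $\phi$ depends only on $\mu$, then $V_\eng(\phi)\le\frac2{\sqrt3}V_\MLE(\phi)$.
\item[(b)] If $H$ has zero diagonal in an orthonormal eigenbasis of $\Sigma$, then $V_\eng(\phi)\le\frac8{3\sqrt3}V_\MLE(\phi)$.
\end{itemize}
Neither constant can be lowered, even for $d=2$.
\end{theorem}

Part (b) covers every smooth function of a principal subspace defined by an eigenvalue gap. The efficiency is thus at least $86.6\%$ for means and at least $64.9\%$ for principal subspaces.

\subsection{Rescaling after Training}

By Theorem~\ref{thm:upper}, the unbounded loss is confined to one direction, so one scalar should suffice to repair it. Define
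\[
\tilde\Sigma=\hat\tau\,\hat\Sigma,
\qquad
\hat\tau=\frac1{nd}\sum_{i=1}^n(X^i-\hat\mu)^\top\hat\Sigma^{-1}(X^i-\hat\mu).
\]
This rescales the generator so that the noise recovered from the data has unit mean square.

\begin{corollary}\label{cor:rescale}
For every parameter $\phi$, the asymptotic variance of $\phi(\hat\mu,\tilde\Sigma)$ is at most $(1+C/R)\,V_\MLE(\phi)$.
\end{corollary}

\section{Relation to Reverse Markov Learning}\label{sec:rml}

We consider forward processes that reduce the dimension. In fixed orthonormal coordinates, split $X$ into blocks $X^{(1)},\dots,X^{(T)}$ of sizes $d_1,\dots,d_T$. Step $t$ drops block $t$, so that $X_t=(X^{(t+1)},\dots,X^{(T)})$ and nothing of $X$ remains at time $T$. The reverse generator at step $t$ copies $X_t$ and adds the block
\[
c_t+\Gamma_tX_t+\Omega_t^{1/2}\varepsilon,
\]
whose parameters are fitted by engression. The true $\Omega_t$ is the conditional covariance of $X^{(t)}$ given $X_t$, and $(c_t,\Gamma_t,\Omega_t)_{t\le T}$ is a smooth reparametrization of $(\mu,\Sigma)$.

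Coordinate dropping in \citet{smz} is the case $d_t\equiv1$. Their average pooling process also has this form, up to irrelevant scalar factors, if the output of each generator is required to pool back to its input. Define $\kappa_\RML$ in the same way as $\kappa_\eng$.

\begin{theorem}\label{thm:rml}
We have $\kappa_\RML(\Sigma)=\max_t\kappa_\eng(\Omega_t)$. Consequently,
\[
\kappa_\RML(\Sigma)-1\asymp\max_t\Big\{\frac1{R(\Omega_t)}+\frac{d_t}{R(\Omega_t)^2}\Big\},
\qquad
\sup_\Sigma\kappa_\RML(\Sigma)\asymp\max_td_t.
\]
If $T\ge2$ and $R(\Omega_1),R(\Omega_2)\le2$, then the scale-invariant parameter $\phi=d_1^{-1}\log\det\Omega_1-d_2^{-1}\log\det\Omega_2$ satisfies $V_\RML(\phi)/V_\MLE(\phi)\asymp\min(d_1,d_2)$.
\end{theorem}

The best worst-case ratio with $T\le d$ such steps therefore has order $d/T$, and it is attained by blocks of nearly equal size. Pooling with a $2\times2$ kernel drops $3d/4$ coordinates at once, so its worst case has the same order as that of one step.

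The last statement shows that an additional step can also do harm. Over scale-invariant parameters, the worst ratio is bounded for one step, but it has order $d$ for two equal blocks. The reason is that each block brings its own poorly estimated scale.

\section{Statistical Analysis for Linear Structural Equations}\label{sec:sem}

Let $X=B^*X+\varepsilon$, with $B^*$ strictly lower triangular and $\varepsilon\sim\cN(0,I_d)$, and let $\Sigma$ be the covariance matrix of $X$. Write $\ACov$ for the asymptotic covariance matrix of the $d(d-1)/2$ estimated coefficients. The $d$-step estimator of \citet{smz} satisfies $\ACov(\hat B_\RML)=\frac\pi3\ACov(\hat B_\MLE)$.

We compare it with two one-step estimators. The estimator $\hat B_{\rm fix}$ uses the generators $(I-B)^{-1}\varepsilon$ and is the one considered by those authors. The estimator $\hat B_{\rm free}$ uses the generators $(I-B)^{-1}\diag(\sigma)\varepsilon$ and fits $\sigma$ as well. The MLE of $B^*$ is row-wise least squares in both models.

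\begin{theorem}\label{thm:sem}
\leavevmode
\begin{itemize}
\itemsep 0pt
\item[(a)] For every $d\ge2$ and every $B^*$, we have $\ACov(\hat B_{\rm free})\preceq(1+C/R)\ACov(\hat B_\MLE)$.
\item[(b)] If $B^*=0$, then $\ACov(\hat B_\MLE)=I$ and $\ACov(\hat B_{\rm fix})=\ACov(\hat B_{\rm free})=\gamma_dI$, where
\[
\gamma_d={}_2F_1\big(\tfrac32,\tfrac32;\tfrac d2+2;\tfrac14\big).
\]
We have $\gamma_d<\pi/3$ if and only if $d\ge22$.
\item[(c)] If $d=2$ and $B^*_{21}=b$, then $\ACov(\hat B_\MLE)=1$, whereas
\[
\ACov(\hat B_{\rm fix})\sim\big(8/\sqrt3-4\big)\,b^2\qquad\text{as }b\to\infty.
\]
\end{itemize}
\end{theorem}

By (a), once $R$ exceeds an absolute constant, one step is more efficient than $d$ steps for every linear combination of the coefficients. This holds in all large dimensions if $B^*$ has operator norm at most $1/2$, since then $R\ge d/9$. Part (b) locates the crossover at the empty graph.

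The value $\gamma_2=1.2336\ldots$ is the exact form of the approximation $1.2386$ in \citet[Theorem 7]{smz}. Their computation takes $b=0$, and (c) shows that the value does not extend to other $b$. Part (c) also confirms that RML can have an unbounded advantage over $\hat B_{\rm fix}$. By (a), this advantage becomes bounded when the known noise variances are estimated. A similar benefit from estimating known nuisance parameters occurs for other estimating equations \citep{henmi}.

\section{Conclusion and Outlook}\label{sec:end}

We determined the worst efficiency loss of engression at every Gaussian distribution, up to absolute constants. One step is within a universal factor of maximum likelihood for all scale-invariant parameters. The overall scale can cost a factor of order $d$, and removing this factor takes either of order $d$ coordinate-dropping steps or one rescaling.

Several questions remain. We do not know the best universal factor over all scale-invariant parameters; by Theorem~\ref{thm:const} it is at least $8/(3\sqrt3)$. Our results concern limiting variances of exact minimizers, so they do not bound the sample size needed to reach the limit or the effect of simulating the loss with few noise draws. They also leave optimization aside, and several steps may well help there. Finally, it would be interesting to know whether Theorem~\ref{thm:upper} extends to linear generators with non-Gaussian noise.

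\appendix
\section{Proofs}

Engression is equivariant under translations, orthogonal maps and scalar multiplication. Until Section~\ref{app:last} we therefore assume
\[
\mu=0,\qquad\Sigma=\diag(\lambda),\qquad\lambda_1\ge\dots\ge\lambda_d>0,\qquad\textstyle\sum_k\lambda_k=1.
\]
We put $\rho=|\lambda|^2=1/R$, so that $\rho\le\lambda_1\le\sqrt\rho$, and $z=\Sigma^{-1/2}x$.

\subsection{Reduction to a Projection Problem}\label{app:red}

Every loss in this paper has the form
\[
\ell=\E|x-m-\Omega^{1/2}\varepsilon|-2^{-1/2}\,\E|\Omega^{1/2}\varepsilon|,
\]
where $m$ is constant or affine in nondegenerate Gaussian covariates. By Jensen's inequality and symmetry, the first term is at least $\max\{|x-m|,\E|\Omega^{1/2}\varepsilon|\}$. Thus $\ell$ is at least $1-2^{-1/2}$ times this maximum, and almost surely the minimizers eventually exist and stay in a compact set. The uniform law of large numbers and strict propriety of the energy score \citep{gr} give consistency.

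Let $Y,Y'$ be independent draws from the true law, and let $f_v$ be the likelihood score in the parameter direction $v$. Differentiating the density gives the gradient of the loss and the Hessian $J$ of its expectation:
\begin{align*}
\partial_v\ell(x)&=\E[|x-Y|f_v(Y)]-\E[|Y'-Y|f_v(Y)],\\
J(u,v)&=-\E[|Y-Y'|f_u(Y)f_v(Y')]=-\E[\partial_u\ell(X)f_v(X)].
\end{align*}
With covariates, these formulas are applied conditionally. Strict propriety, applied to the normalized positive and negative parts of the signed measure $f_v\,dP$, shows that $J$ is positive definite.

Near the truth, the loss is differentiable and Lipschitz in the parameter with a square-integrable constant, and its expectation is smooth. Under these conditions a consistent minimizer is asymptotically linear with influence function $-J^{-1}\nabla\ell$ \citep[Theorem 5.23]{vdv}. Hence the influence function $\psi$ of the estimate of $\phi$ is the unique element of the span of the $\partial_v\ell$ such that $\E[\psi f_v]=\partial_v\phi$ for all $v$.

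Now consider the one-step model, and put $F(x)=\E|x-Y|$. By the heat equation, the $\partial_v\ell$ span the centered first and second partial derivatives of $F$. The scores span the centered polynomials of degree at most two. So $\psi$ is the combination of these centered derivatives whose projection onto the scores is $a^\top z+z^\top Hz-\tr H$.

We represent a function $f(z)$ by its transform $w\mapsto\E f(Z+w)$, where $Z\sim\cN(0,I_d)$ \citep{bargmann}. The transform commutes with derivatives and sends the Hermite polynomials to the monomials $w^\alpha$. The Gaussian $L^2$ norm therefore becomes
\[
\Big\|\sum_\alpha c_\alpha w^\alpha\Big\|^2=\sum_\alpha\alpha!\,|c_\alpha|^2,
\]
with inner product $\langle\cdot,\cdot\rangle$. The constant term is the mean. The terms of $\psi$ of degree one and two are $a^\top w+w^\top Hw$, and
\begin{equation}\label{eq:excess}
V_\eng(\phi)-V_\MLE(\phi)=\|\text{terms of $\psi$ of degree at least three}\|^2.
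\end{equation}

For $v\in\rR^d$ and $s>0$, define
\[
Q_v=\sum_kv_kw_k^2,\qquad e_v=\exp(-Q_v/2),\qquad
r_k=\frac{s\lambda_k}{1+2s\lambda_k},\qquad D=\prod_k(1+2s\lambda_k)^{-1/2}.
\]
Write $r=r(s)\in[0,\frac12]^d$ and $U=\sum_kr_k$. The transform of $\E\exp(-s|x-Y|^2/2)$ is $De_r$. By the formula $|u|=(2\pi)^{-1/2}\int_0^\infty(1-e^{-s|u|^2/2})s^{-3/2}ds$ \citep{schoenberg}, the transform of $F$ is
\begin{equation}\label{eq:F}
\tilde F(w)=\E|\Sigma^{1/2}(w+\sqrt2Z)|=(2\pi)^{-1/2}\int_0^\infty(1-De_r)\,s^{-3/2}\,ds.
\end{equation}
This function is even in each coordinate. The problem therefore splits by parity into orthogonal blocks. There is one block of dimension one for each $w_i$ and each $w_iw_j$ with $i<j$, and one block of dimension $d$ for $w_1^2,\dots,w_d^2$.

\subsection{Two Auxiliary Lemmas}

Let $L$ be a list consisting of $1,\dots,d$ and at most four further copies of these indices. Let $\nu\in\{\frac12,\frac32,\frac52\}$ satisfy $2\nu<|L|$. We call the law on $(0,\infty)$ with density proportional to
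\[
s^{\nu-1}D_L(s),\qquad D_L=\prod_{l\in L}(1+2s\lambda_l)^{-1/2},
\]
a \emph{mixing law of order} $\nu$. Put $U_L=\sum_{l\in L}r_l$ and $S_L=2\sum_{l\in L}r_l^2$. Then $S_L\le U_L$, $U\le U_L\le U+2$ and $S_L\lesssim|r|^2$.

\begin{lemma}\label{lem:mix}
Under a mixing law of order $\nu$:
\begin{itemize}
\itemsep 0pt
\item[(i)] $\E U_L=\nu$, $\E U_L^2=\nu(\nu+1)-\E S_L$, and $\E e^{U/2}\le2^\nu$;
\item[(ii)] $\E(4/3)^{S_L/2}\le(4/3)^{\nu/2}$;
\item[(iii)] the density is $\lesssim s^{\nu-1}$, and $\E r_k\gtrsim\lambda_k$ for all $k$.
\end{itemize}
Moreover, for every $s>0$,
\begin{equation}\label{eq:point}
|r|\lesssim\sqrt\rho\,(1+U)^2,\qquad|r-U\lambda|\lesssim\rho\,(1+U)^3.
\end{equation}
\end{lemma}

\begin{proof}
We have $sD_L'=-U_LD_L$ and $sU_L'=U_L-S_L$. For smooth $g$, the function $s^\nu D_L\,g(U_L)$ vanishes at $0$ and $\infty$. Integrating its derivative gives the Stein-type identity
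\begin{equation}\label{eq:stein}
\E[(U_L-\nu)g(U_L)]=\E[g'(U_L)(U_L-S_L)].
\end{equation}
Taking $g(u)=u^k$ gives the two moments in (i), and also $\E U_L^{k+1}\le(\nu+k)\E U_L^k$. Summing the exponential series completes (i).

For (ii), let $c=\frac12\log\frac43$ and
\[
g(u)=\frac{e^{cu}-e^{c\nu}}{u-\nu}=c\int_0^1e^{c(1-\tau)\nu+c\tau u}\,d\tau.
\]
Since $ce^{c\nu}\le1$, convexity gives, for $0\le v<u$,
\[
g'(u)=c^2\int_0^1\tau e^{c(1-\tau)\nu}e^{c\tau u}\,d\tau
\le c\int_0^1e^{c\tau u}\,d\tau=\frac{e^{cu}-1}u\le\frac{e^{cu}-e^{cv}}{u-v}.
\]
Hence $e^{cv}-e^{c\nu}\le(u-\nu)g(u)-g'(u)(u-v)$. Put $(u,v)=(U_L,S_L)$ and apply \eqref{eq:stein}.

The density bound in (iii) follows from $e^{-5s}\le D_L\le1$. It implies that $s$ exceeds a positive absolute constant with probability at least $1/2$. Since $r_k\ge\lambda_ks/(1+2s)$, we get $\E r_k\gtrsim\lambda_k$.

For \eqref{eq:point}, note that $U\ge s/(1+2s\lambda_1)$. If $2s\lambda_1\le1$, then $s\le2U$, so $|r|\le s\sqrt\rho\le2U\sqrt\rho$. The identity $r_k=s\lambda_k(1-2r_k)$ gives $r_k-U\lambda_k=2s\lambda_k(\lambda^\top r-r_k)$. Thus $|r-U\lambda|\le2s\sqrt\rho\,|r|\le8U^2\rho$. If $2s\lambda_1>1$, then $4\sqrt\rho\,U\ge4\lambda_1U\ge1$, and the bounds $|r|\le U$ and $|r-U\lambda|\le2U$ suffice.
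\end{proof}

By (i), any fixed polynomial in $U$ times $e^{U/6}$ has bounded expectation under a mixing law. We will often combine this fact with \eqref{eq:point} and with $e^{|r|^2/3}\le e^{U/6}$.

\begin{lemma}\label{lem:gauss}
Let $r,r'\in[0,\frac12]^d$ be arbitrary, let $I\subset\{1,\dots,d\}$, and put $w^I=\prod_{i\in I}w_i$. Then
\begin{equation}\label{eq:inner}
\langle w^Ie_r,w^Ie_{r'}\rangle=\prod_k(1-r_kr_k')^{-1/2}\prod_{i\in I}(1-r_ir_i')^{-1}.
\end{equation}
For unit vectors $u,v$, each of $\|e_r\|$, $\|Q_ve_r\|$ and $\|Q_uQ_ve_r\|$ is $\lesssim e^{|r|^2/3}$.
\end{lemma}

\begin{proof}
Formula \eqref{eq:inner} factors over coordinates. It reduces to $\sum_n\binom{2n}n(x/4)^n=(1-x)^{-1/2}$ and $\sum_n(2n+1)\binom{2n}n(x/4)^n=(1-x)^{-3/2}$.

For complex $|\zeta|\le0.1$, the entries of $r+\zeta v$ have modulus at most $0.6$. The first series and the bound $-\log(1-x)\le1.24x$ on $[0,0.36]$ give
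\[
\|e_{r+\zeta v}\|=\prod_k(1-|r_k+\zeta v_k|^2)^{-1/4}\le e^{0.31(|r|+0.1)^2}\lesssim e^{|r|^2/3}.
\]
Cauchy's estimates in $\zeta$ now bound $Q_v^me_r$ for $m=0,1,2$. Polarization bounds $Q_uQ_ve_r$.
\end{proof}

These functions are the derivatives of $r\mapsto e_r$, up to constant factors. The lemma therefore controls Taylor remainders of this map along segments in $[0,\frac12]^d$.

\subsection{Means and Off-Diagonal Entries}

Let $I=\{i\}$ or $I=\{i,j\}$ with $i\ne j$. By \eqref{eq:F}, the corresponding derivative of $\tilde F$ is proportional to $w^I\E e_r$. The expectation is under the mixing law of order $\nu=|I|-\frac12$ whose list has two further copies of each element of $I$. The only term of degree at most two is $w^I$. By \eqref{eq:inner}, the variance ratio of this block is
\begin{equation}\label{eq:kI}
\kappa_I=\E\prod_{l\in L}\{1-r_l(s)r_l(s')\}^{-1/2},
\end{equation}
where $s,s'$ are independent draws from the mixing law.

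On $[0,\frac14]$ we have $-\log(1-x)\le4x\log\frac43$. So the product in \eqref{eq:kI} is at most $(4/3)^{\{S_L(s)+S_L(s')\}/2}$. It is also at least $1+\frac12r(s)^\top r(s')$. Therefore
\begin{equation}\label{eq:kIb}
1+\tfrac12|\E r|^2\le\kappa_I\le\big\{\E(4/3)^{S_L/2}\big\}^2.
\end{equation}
Since $(4/3)^{S_L/2}-1\lesssim|r|^2e^{U/6}$, Lemma~\ref{lem:mix} gives
\begin{equation}\label{eq:odd}
\kappa_I-1\asymp\rho.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:const}]
By \eqref{eq:kIb} and Lemma~\ref{lem:mix}(ii), $\kappa_I\le(4/3)^{|I|-1/2}$. In (a) the variance ratio is a weighted average of the $\kappa_I$ with $|I|=1$, and in (b) of those with $|I|\le2$. This proves the inequalities.

For sharpness, take $d=2$, let $\lambda_2\to0$, and take $I=\{2\}$ or $I=\{1,2\}$. The unnormalized density is $s^{\nu-1}(1+2s\lambda_1)^{-\nu}(1+2s\lambda_2)^{-3/2}$, and its integral tends to infinity. For each fixed $K$, its integrals over $\{s\le K\}$ and $\{s\lambda_2\ge1/K\}$ stay bounded. Hence $r\to(\frac12,0)$ in probability. The index $1$ occurs $2\nu$ times in $L$, so bounded convergence in \eqref{eq:kI} gives $\kappa_I\to(4/3)^\nu$.
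\end{proof}

\subsection{Diagonal Entries}

Assume $d\ge2$. The remaining block requires inverting a $d\times d$ matrix uniformly in the spectrum. We first pass to a basis in which this matrix obeys a maximum principle.

Since $\partial_i^2|u|=\sum_{k\ne i}u_k^2/|u|^3$, we have
\begin{equation}\label{eq:W}
\partial_i^2F=\sum_{k\ne i}W_k,\qquad W_k(x)=\E\frac{(x_k-Y_k)^2}{|x-Y|^3}.
\end{equation}
Thus the $W_i$ and the $\partial_i^2F$ span the same space. Use $|u|^{-3}\propto\int_0^\infty s^{1/2}e^{-s|u|^2/2}ds$ and $u_i^2e^{-su_i^2/2}=-2\partial_se^{-su_i^2/2}$. Up to a common constant, the transform of $W_i$ is then $m_iG_i$, where
\[
m_i=\int_0^\infty s^{-1/2}Dr_i\,ds,\qquad G_i=\E_i\big[\{2+(1-2r_i)w_i^2\}\,e_r\big].
\]
Here $\E_i$ refers to the law $\pi_i(ds)=s^{-1/2}Dr_i\,ds/m_i$. It is the mixing law of order $\frac32$ with two further copies of $i$. Define
\[
q_{ik}=\E_ir_k,\qquad\delta_i=1-2q_{ii}>0,\qquad A=\diag(\delta)-(q_{ik}),\qquad q=\E_dr.
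\]
Note that $|q|\lesssim\sqrt\rho$. The terms of $G_i$ of degree at most three are $2+\sum_kA_{ik}w_k^2$. So, up to an additive constant, the part of $\psi$ in this block is
\begin{equation}\label{eq:p}
\Psi=\sum_ip_iG_i,\qquad\text{where}\quad A^\top p=h:=(H_{11},\dots,H_{dd})^\top.
\end{equation}

Lemma~\ref{lem:mix}(i) and the definitions give
\begin{equation}\label{eq:rows}
\sum_kq_{ik}=\tfrac32-2q_{ii}=\tfrac12+\delta_i,\qquad A\one=-\tfrac12\one,\qquad m_iq_{ik}=m_kq_{ki}.
\end{equation}
For $i<j$, the ratio $d\pi_j/d\pi_i\propto(1+2s\lambda_i)/(1+2s\lambda_j)$ is nondecreasing in $s$, and so is each $r_k$. Hence $q_{ik}$ is nondecreasing in $i$, and by \eqref{eq:rows} so is $\delta_i$. Also, $q_{ik}$ is nonincreasing in $k$, so \eqref{eq:rows} gives $(i+2)q_{ii}\le\frac32$. In particular, $\delta_i\ge\frac14$ for all $i\ge2$. Only $\delta_1$ can be small.

For a family $(f_j)$, write $\bar f=\sum_{j\ge2}m_jf_j/\sum_{j\ge2}m_j$. The next proof starts with an oscillation argument of the kind used for Markov chains by \citet{dobrushin}.

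\begin{lemma}\label{lem:inv}
Let $f\in\rR^d$ and $f_*\in\rR$, and put
\[
M=|f_*|+|f-f_*\one|+1_{\{\delta_1<1/4\}}\,|f_1-\bar f|/\delta_1.
\]
There is a number $b_*$ such that, whenever $A^\top p=h$,
\[
|p^\top f-b_*\one^\top h|\lesssim M|h|.
\]
It satisfies $|b_*|\lesssim|f_*|+\sqrt\rho\,M$ and
\begin{equation}\label{eq:bstar}
b_*=-2f_*-2q^\top(f-f_*\one)+O(\sqrt\rho\,|f_*|+\rho M).
\end{equation}
\end{lemma}

\begin{proof}
Suppose $Ab=f$. We first show that $|b|_\infty\lesssim M$. Note that $|f|_\infty\le M$. For $i<j$, \eqref{eq:rows} gives
\begin{equation}\label{eq:max}
f_i-f_j=\delta_i(b_i-b_j)+\sum_k(q_{jk}-q_{ik})(b_k-b_j),
\end{equation}
and all coefficients on the right are nonnegative. Let $\omega=\max_kb_k-\min_kb_k$, and let $\omega'$ be the same quantity over $k\ge2$. Choose $i<j$ at which the two extremes of $b$ are attained, in either order. All terms in \eqref{eq:max} then have the same sign, so $\delta_1\omega\le2M$. If $\delta_1\ge\frac14$, this gives $\omega\le8M$.

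Suppose $\delta_1<\frac14$. If $\omega'>0$, choose $2\le i<j$ attaining the extremes over $k\ge2$. Only the term $k=1$ in \eqref{eq:max} can have the opposite sign. Its size is at most $(\frac12-q_{11})\omega=\delta_1\omega/2\le M$. Since $\delta_i\ge\frac14$, we get $\omega'\le12M$.

If $\omega>\omega'$, we may assume after a sign change that $b_1$ is the maximum, so $b_1-b_j\ge\omega-\omega'$ for $j\ge2$. Take $i=1$ in \eqref{eq:max} and average over $j\ge2$ with weights $m_j$. The sum $\sum_{j,k\ge2}m_jq_{jk}(b_k-b_j)$ vanishes by symmetry, and $\sum_{k\ge2}q_{1k}=\frac32\delta_1$ by \eqref{eq:rows}. Hence
\[
f_1-\bar f\ge\delta_1(\omega-\omega')-\tfrac32\delta_1\omega'.
\]
Thus $\omega\lesssim M$ in every case. The identity $f_1=-\frac12b_1-\sum_kq_{1k}(b_k-b_1)$ now gives $|b|_\infty\lesssim M$. Taking $f=0$ and $f_*=0$ shows that $A$ is invertible, so $b$ exists for every $f$.

Put $b_*=f_*+q^\top b$, so that $|b_*|\lesssim M$. The equation $Ab=f$ can be written as
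\[
(b_i-b_*)-(f_i-f_*)=(1-\delta_i)b_i-\sum_k(q_{dk}-q_{ik})b_k.
\]
The right side has size at most $2(1-\delta_i)|b|_\infty\le4q_{di}|b|_\infty$. Therefore
\begin{equation}\label{eq:bdiff}
|(b-b_*\one)-(f-f_*\one)|\lesssim\sqrt\rho\,M.
\end{equation}
In particular $|b-b_*\one|\lesssim M$. Since $p^\top f=h^\top b$, the first claim follows.

Finally, $q^\top\one=\frac32-2q_{dd}$, so the definition of $b_*$ is equivalent to
\[
b_*=-2f_*-2q^\top(b-b_*\one)+4q_{dd}b_*.
\]
This gives $|b_*|\lesssim|f_*|+\sqrt\rho\,M$. Inserting that bound and \eqref{eq:bdiff} on the right yields \eqref{eq:bstar}.
\end{proof}

The division by $\delta_1$ is harmless for our purposes, because $G_1$ and $\bar G$ nearly coincide when $\delta_1$ is small. Write $G[y]=G(y,0,\dots,0)$.

\begin{lemma}\label{lem:spike}
If $\delta_1<\frac14$, then $\rho\ge\frac14$, $\|G_1-\bar G\|\lesssim\delta_1$, and $|G_1[y]-\bar G[y]|\lesssim\delta_1/y$ for all $y\ge1$.
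\end{lemma}

\begin{proof}
Put $\theta=(1-\lambda_1)/\lambda_1$, $U_2=\sum_{k\ge2}r_k$ and $D_2=\prod_{k\ge2}(1+2s\lambda_k)^{-1/2}$. Since $U_2\ge\theta r_1$, we have $\frac32\delta_1=\E_1U_2\ge\theta(1-\delta_1)/2$. So $\theta<1$, $\lambda_1>\frac12$ and $\rho>\frac14$. It follows that
\[
r_1\ge\tfrac14\min(s,1),\qquad U_2\le s\theta,\qquad e^{-s\theta}\le D_2\le\min\{(s\theta)^{-1/2},e^{-U_2}\}.
\]
Consequently,
\begin{equation}\label{eq:delta}
\delta_1=\frac{\int_0^\infty s^{1/2}(1+2s\lambda_1)^{-5/2}D_2\,ds}{\int_0^\infty s^{1/2}(1+2s\lambda_1)^{-3/2}D_2\,ds}\gtrsim\sqrt\theta.
\end{equation}
We compare both $G_1$ and $\bar G$ with $2e_\infty$, where $e_\infty=e_{(1/2,0,\dots,0)}=\exp(-w_1^2/4)$.

First, $G_1-2e_\infty=\E_1[2(e_r-e_\infty)+(1-2r_1)w_1^2e_r]$. Reweighting $\pi_1$ by $1-2r_1$ or by $r_k$ gives a mixing law, of order $\frac32$ or $\frac52$ respectively. Lemmas~\ref{lem:gauss} and~\ref{lem:mix}(i) thus give
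\[
\|G_1-2e_\infty\|\lesssim\E_1[(1-2r_1+U_2)e^{U/6}]\lesssim\E_1[1-2r_1+U_2]=\tfrac52\delta_1.
\]
The mean value theorem and Lemma~\ref{lem:mix}(iii) similarly give
\[
|G_1[y]-2e_\infty[y]|\le\tfrac32y^2\,\E_1[(1-2r_1)e^{-r_1y^2/2}]\lesssim\delta_1/y.
\]

Second, by \eqref{eq:W}, $\bar G$ is the multiple of $\partial_1^2\tilde F$ that equals $2$ at the origin. Let $\E_\circ$ refer to the density proportional to $s^{-1/2}(1+2s\lambda_1)^{-3/2}$. Then \eqref{eq:F} gives
\[
\bar G=2\,\E_\circ\Big[\frac{D_2}{\E_\circ D_2}(1-r_1w_1^2)\,e_r\Big],
\qquad
2e_\infty=2\,\E_\circ\big[(1-r_1w_1^2)\,e^{-r_1w_1^2/2}\big].
\]
The second formula is the same calculation in dimension one, where the second derivative of $\E|w_1+\sqrt2Z_1|$ is proportional to $e_\infty$.

We have $1-D_2\le\sqrt{s\theta}$, $\E_\circ\sqrt s\lesssim1$ and $\E_\circ D_2\gtrsim1$. Hence $|D_2/\E_\circ D_2-1|\lesssim\sqrt\theta(1+\sqrt s)$. Also $D_2U_2e^{U_2/6}\lesssim\sqrt{U_2}\le\sqrt{s\theta}$. Using Lemma~\ref{lem:gauss} for the norm, we obtain
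\begin{align*}
\|\bar G-2e_\infty\|&\lesssim\E_\circ\big[\sqrt\theta(1+\sqrt s)+D_2U_2e^{U_2/6}\big]\lesssim\sqrt\theta,\\
|\bar G[y]-2e_\infty[y]|&\lesssim\sqrt\theta\,\E_\circ\big[(1+\sqrt s)e^{-r_1y^2/4}\big]\lesssim\sqrt\theta/y.
\end{align*}
Now apply \eqref{eq:delta}.
\end{proof}

We also need to compare the laws $\pi_i$ with $\pi_d$. Call $i$ \emph{exceptional} if $q_{di}>\frac14$. By \eqref{eq:rows} there are at most five exceptional indices. If there is one, then $\rho\gtrsim|q|^2\gtrsim1$. We have $d\pi_i/d\pi_d=g_i/\E_dg_i$, where $g_i=(1+2s\lambda_d)/(1+2s\lambda_i)\in[1-2r_i,1]$. If $i$ is not exceptional, then $\E_dg_i\ge\frac12$, and so
\begin{equation}\label{eq:ratio}
|d\pi_i/d\pi_d-1|\le4(r_i+q_{di}).
\end{equation}

\begin{lemma}\label{lem:test}
Let $\|\chi\|=1$, where $\chi$ has no terms of degree below three. Put
\[
\alpha(s)=2\langle e_r,\chi\rangle,\qquad\beta_k(s)=\langle w_k^2e_r,\chi\rangle,\qquad f_i=\langle G_i,\chi\rangle,\qquad f_*=\E_d\alpha.
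\]
Then $|f_*|\lesssim\rho$ and $|f-f_*\one-\E_d\beta|\lesssim\rho$. The quantity $M$ in Lemma~\ref{lem:inv} satisfies $M\lesssim\sqrt\rho$.
\end{lemma}

\begin{proof}
Taylor's formula and Lemma~\ref{lem:gauss} give
\[
|\alpha|\le2\|e_r-1+Q_r/2\|\lesssim|r|^2e^{U/6},
\qquad
|\beta|\le\sup_{|v|=1}\|Q_v(e_r-1)\|\lesssim|r|e^{U/6}.
\]
Thus $|f_*|\lesssim\rho$ and $|\E_d\beta|\lesssim\sqrt\rho$. We have $f_i=\E_i[\alpha+(1-2r_i)\beta_i]$. The exceptional entries of $f-f_*\one-\E_d\beta$ are $O(1)$, and hence $O(\rho)$ if any exist. For the other entries, \eqref{eq:ratio} gives
\[
|f_i-f_*-\E_d\beta_i|\lesssim\E_d[(r_i+q_{di})(|\alpha|+|\beta|)].
\]
By Minkowski's inequality, their Euclidean norm is $\lesssim\E_d[(|r|+|q|)(|\alpha|+|\beta|)]\lesssim\rho$. Finally, if $\delta_1<\frac14$, then Lemma~\ref{lem:spike} gives $|f_1-\bar f|/\delta_1\lesssim1\lesssim\sqrt\rho$.
\end{proof}

\subsection{The General Bounds}

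\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $d=1$, then $R=1$, and by equivariance the variance ratios of the two blocks are absolute constants. Let $d\ge2$, and let $\Psi$ be as in \eqref{eq:p}. For every $\chi$ as in Lemma~\ref{lem:test}, Lemma~\ref{lem:inv} gives
\[
|\langle\Psi,\chi\rangle|=|p^\top f|\lesssim\rho\,|\one^\top h|+\sqrt\rho\,|h|.
\]
Take the supremum over $\chi$ and recall that $\one^\top h=\dot\phi$. The diagonal block thus contributes $O(\rho^2\dot\phi^2+\rho|h|^2)$ to \eqref{eq:excess}. By \eqref{eq:odd}, the other blocks contribute
\[
\sum_i(\kappa_{\{i\}}-1)a_i^2+4\sum_{i<j}(\kappa_{\{i,j\}}-1)H_{ij}^2\lesssim\rho\,V_\MLE(\phi).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The statement about means is \eqref{eq:odd}, and it implies $\kappa_\eng-1\gtrsim\rho$. The upper bounds follow from Theorem~\ref{thm:upper} and $\dot\phi^2\le d\,V_\MLE(\phi)/2$.

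Now take $\phi=\log\det$, so that $H=I$, $h=\one$ and $V_\MLE(\phi)=2d$. It suffices to find an absolute constant $K>1$ such that
\begin{equation}\label{eq:goal}
V_\eng(\phi)-2d\gtrsim d^2\rho^2\qquad\text{whenever }d\rho\ge K.
\end{equation}
Indeed, if $d\rho<K$, then $d\rho^2\lesssim\rho\le1$, and both lower bounds already hold. We may thus assume $d\ge2$. We distinguish two cases, separated by a small absolute constant $\rho_0$.

\emph{Case $\rho\le\rho_0$.} Take $\chi=Q_\lambda^2/N$, where $N=\|Q_\lambda^2\|$. Expanding the square gives $N^2=8\rho^2+16\sum_k\lambda_k^4\asymp\rho^2$. Since $\chi$ is homogeneous of degree four, the quantities in Lemma~\ref{lem:test} satisfy
\[
f_*=\tfrac14\langle\E_dQ_r^2,\chi\rangle,\qquad q^\top\E_d\beta=-\tfrac12\langle Q_q^2,\chi\rangle.
\]
Under $\pi_d$ we have $U_L=U+2r_d$. Lemma~\ref{lem:mix} therefore gives $\E_dU=\frac32+O(\sqrt\rho)$ and $\E_dU^2=\frac{15}4+O(\sqrt\rho)$. Combine this with \eqref{eq:point} and the bound $\|Q_uQ_v\|\lesssim|u||v|$. With errors measured in norm, we obtain
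\[
q=\tfrac32\lambda+O(\rho),\qquad Q_q^2=\tfrac94Q_\lambda^2+O(\rho^{3/2}),\qquad\E_dQ_r^2=\tfrac{15}4Q_\lambda^2+O(\rho^{3/2}).
\]
By \eqref{eq:bstar} and Lemma~\ref{lem:test},
\[
b_*=\big(-\tfrac{15}8+\tfrac94\big)N+O(\rho^{3/2})=\tfrac38N+O(\rho^{3/2}).
\]
Choose $\rho_0$ so small that $b_*\ge\rho/2$. Then Lemma~\ref{lem:inv} gives $\langle\Psi,\chi\rangle\ge d\rho/2-C\sqrt{d\rho}$. By \eqref{eq:excess}, this proves \eqref{eq:goal} for large $K$.

\emph{Case $\rho>\rho_0$.} Now $\lambda_1>\rho_0$, so $r_1\gtrsim\min(s,1)$. For $y\ge1$, apply Lemma~\ref{lem:inv} with
\[
f_i=G_i[y]=\E_i\big[\{2+1_{\{i=1\}}(1-2r_1)y^2\}e^{-r_1y^2/2}\big],\qquad f_*=2\,\E_de^{-r_1y^2/2}.
\]
Lemma~\ref{lem:mix}(iii) gives $\E_ie^{-r_1y^2/2}\lesssim y^{-3}$, so $f_*$ and all $f_i$ are $O(1/y)$. By \eqref{eq:ratio} and the Cauchy--Schwarz inequality, the sum of $|f_i-f_*|$ over the non-exceptional $i\ge2$ is at most
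\[
8\,\E_d[(U+\tfrac32)e^{-r_1y^2/2}]\lesssim y^{-3/2}.
\]
Together with Lemma~\ref{lem:spike}, this gives $M\lesssim1/y$. Hence $|\Psi[y]|=|p^\top f|\lesssim d/y$.

On the other hand, \eqref{eq:rows} gives $\one^\top p=-2\,\one^\top h$, so $\Psi[0]=2\,\one^\top p=-4d$. For a large absolute constant $y$, the Cauchy--Schwarz inequality applied to the Taylor coefficients yields
\[
2d\le|\Psi[y]-\Psi[0]|\le e^{y^2/2}\,\|\Psi-\Psi[0]\|=e^{y^2/2}\,V_\eng(\phi)^{1/2}.
\]
So $V_\eng(\phi)\gtrsim d^2$. Since $d\ge d\rho\ge K$, this again proves \eqref{eq:goal} for large $K$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rescale}]
Write $\psi_\phi$ for the influence function of $\phi(\hat\mu,\hat\Sigma)$. By the delta method, $\hat\tau$ has influence function $(|z|^2-d-\psi_{\log\det})/d$. Put $\phi_0=\phi-(\dot\phi/d)\log\det$, with $\dot\phi$ evaluated at the truth. Then $\phi(\hat\mu,\tilde\Sigma)$ has influence function
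\[
\psi_{\phi_0}+(\dot\phi/d)(|z|^2-d).
\]
Its projection onto the scores has variance $V_\MLE(\phi)$, and its higher-degree terms are those of $\psi_{\phi_0}$. Passing from $\phi$ to $\phi_0$ replaces $H$ by its traceless part. Hence $\dot\phi_0=0$ and $V_\MLE(\phi_0)\le V_\MLE(\phi)$. Apply Theorem~\ref{thm:upper} to $\phi_0$; if its gradient vanishes, there is nothing to prove.
\end{proof}

\subsection{Several Steps and Structural Equations}\label{app:last}

\begin{proof}[Proof of Theorem~\ref{thm:rml}]
The true residual $\xi_t=X^{(t)}-c_t-\Gamma_tX_t$ has law $\cN(0,\Omega_t)$ and is independent of $X_t$. Let $F_t$ be the function $F$ for this law, written in an eigenbasis of $\Omega_t$. Let $\zeta$ be $X_t$ after centering and whitening.

The gradient of the loss at step $t$ spans the one-step estimating functions of $\xi_t$, together with the products $\zeta_j\,\partial_iF_t(\xi_t)$. The scores span the one-step scores of $\xi_t$, together with the products $\zeta_j\xi_{t,i}$. Each pair $(i,j)$ forms a further orthogonal block of dimension one, with variance ratio $\kappa_{\{i\}}$. The worst ratio at step $t$ is therefore $\kappa_\eng(\Omega_t)$.

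All these functions have conditional mean zero given $X_t$, and those of the steps $t'>t$ are functions of $X_t$. So different steps are orthogonal, and $\kappa_\RML(\Sigma)=\max_t\kappa_\eng(\Omega_t)$. The two displayed estimates follow from Theorem~\ref{thm:sharp}, because the $\Omega_t$ can be arbitrary positive definite matrices.

For the last claim, $V_\MLE(\phi)=2/d_1+2/d_2$. By orthogonality and Theorem~\ref{thm:sharp}, $V_\RML(\phi)\asymp\sum_{t=1}^2d_t^{-2}(d_t+d_t^2)\asymp1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sem}]
(a) By the Cholesky decomposition, $(B,\sigma)$ with positive $\sigma$ smoothly parametrizes all positive definite covariance matrices. Fixing the mean at zero only deletes the blocks with $|I|=1$. Every linear combination of the entries of $B$ is scale-invariant, so Theorem~\ref{thm:upper} applies.

(b) Suppose all eigenvalues are equal. In \eqref{eq:kI}, the variable $2r_1$ then has the $\mathrm{Beta}(\nu,c-\nu)$ law, where $c=|L|/2=d/2+|I|$. With $(x)_k$ the rising factorial, the binomial series gives
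\[
\kappa_I=\sum_{k\ge0}\frac{(c)_k}{k!\,4^k}\Big\{\frac{(\nu)_k}{(c)_k}\Big\}^2={}_2F_1\big(\nu,\nu;c;\tfrac14\big).
\]
For $d=|I|=1$ this equals $2\arcsin\frac12=\pi/3$. With the preceding proof, this recovers the covariance of $\hat B_\RML$.

At $B^*=0$, the differential of $B_{ij}$ is that of $\Sigma_{ij}$. The tangent space of the model with fixed variances consists exactly of the off-diagonal directions. So both estimators of $B_{ij}$ have the influence function of the block $I=\{i,j\}$, which gives $\gamma_d$.

The terms of the series for $\gamma_d$ are positive and nonincreasing in $d$. The ratio of term $k+1$ to term $k$ is $(k+\frac32)^2/\{4(k+1)(k+c)\}\le\frac14$. Hence
\[
\gamma_{21}>1+0.045+0.0026>\pi/3>1+0.0433+\tfrac43\cdot0.0025>\gamma_{22}.
\]

(c) Write $X=(\varepsilon_1,b\varepsilon_1+\varepsilon_2)$ and $Y=(\eta_1,b\eta_1+\eta_2)$, with $\eta$ an independent copy of $\varepsilon$. The score is $\varepsilon_1\varepsilon_2$, so the MLE has variance one. Put $v=\varepsilon-\eta$ and $u=X-Y=(v_1,bv_1+v_2)$.

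Up to an additive constant, $\partial_b\ell(X)=-\E[\eta_1u_2/|u|\mid\varepsilon]$. As $b\to\infty$, dominated convergence shows that this tends in $L^2$ to
\[
-\E[\eta_1\operatorname{sign}(v_1)\mid\varepsilon]=\sqrt{2/\pi}\,e^{-\varepsilon_1^2/2},
\]
whose variance is $(2/\sqrt3-1)/\pi$.

For the Hessian, integrate by parts in $\varepsilon_2$ and use $\E[\eta_1\varepsilon_1\mid v]=\frac12-\frac14v_1^2$:
\[
J=\E\Big[\eta_1\varepsilon_1\varepsilon_2\frac{u_2}{|u|}\Big]=\E\Big[\Big(\frac12-\frac{v_1^2}4\Big)\frac{v_1^2}{|u|^3}\Big].
\]
Substituting $u_2=yv_1$ and integrating out $v_1$ gives
\[
J=\frac1{4\sqrt\pi}\int_{-\infty}^\infty\frac{(y-b)^2}{\{1+(y-b)^2\}^{3/2}}\,\frac{dy}{(1+y^2)^{3/2}}.
\]
The range $|y|>b/2$ contributes $O(b^{-2})$. On the remaining range, $b$ times the first factor is at most $2$ and tends to $1$. Hence $bJ\to1/(2\sqrt\pi)$, and
\[
\ACov(\hat B_{\rm fix})=\frac{\operatorname{Var}\{\partial_b\ell(X)\}}{J^2}\sim4\Big(\frac2{\sqrt3}-1\Big)b^2.\qedhere
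\]
\end{proof}

\end{document}
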